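# Learnable Curvature in Growing Dimension: A Minimax Staircase for Hyperbolic Network Models with Incoherent Latent Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic latent space models treat curvature as a parameter to be learned from a network. We determine how large the latent dimension can be before this becomes impossible. We consider dense networks on $n$ nodes with a known smooth link function and a known dimension $d=n^{\alpha+o(1)}$, where $d\gg\log n$ and $\alpha<1$. Curvature and latent distances are bounded, distinct nodes are separated, and the latent directions are nearly orthogonal with a second-moment matrix of norm $O(1/d)$. Over this class, the curvature can be estimated consistently if and only if $\alpha\le 1/2$. For larger $\alpha$ we find the exact limit of the minimax risk, except at the critical exponents $3/4,\,2/3,\,5/8,\dots$. The limit is a step function of $\alpha$, of order $(\alpha-1/2)^2$, with infinitely many jumps. For $\alpha>3/4$, no estimator is asymptotically better in the worst case than ignoring the network. We also obtain the sharp boundary for testing Euclidean against hyperbolic geometry.

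## 1 Introduction

Relational data are commonly modeled by placing nodes in a metric space and letting the chance of an edge decrease with distance (Hoff et al., 2002). Negatively curved spaces reproduce several features of observed networks (Krioukov et al., 2010), which has made curvature itself a target of inference. Lubold et al. (2023) and Wilkins-Reeves and McCormick (2022) estimate it from distances between cliques.

Li, Xu and Zhu (2023) estimate the curvature $-K$ jointly with the latent positions by maximum likelihood. Their Theorem 4.2 bounds the mean squared error of the latent distances by $O_p(\sqrt{d/n})$ in every dimension $d$. For $d=2$, under a holomorphic interpolation condition, they deduce $|\hat K-K|^2=O_p(n^{-1/2})$. They leave higher dimensions, and the interplay between curvature and dimension, as open problems.

Growing dimension arises naturally in their setting. Their parameter space bounds all pairwise distances above and below, and by volume comparison this forces $d\ge c\log n$. Their error bound for the distances vanishes whenever $d=o(n)$, so one might hope that curvature is learnable in that whole range. We show that it is not, and we find exactly how much can be learned. Our contributions, all under Assumptions I–III of Section 2.2, are as follows.

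First, we prove a lower bound. For $d=n^{\alpha+o(1)}$ with $1/2<\alpha<1$, we construct networks with the same dimension, the same link and different fixed curvatures whose laws are asymptotically indistinguishable. This remains possible when the latent directions are almost isotropic.

Second, we give an estimator that attains the lower bound, including its constant. Away from the exponents $m/(2m-2)$, $m\ge3$, the minimax risk converges to a value determined by a moment problem. The limit is zero exactly when $\alpha\le1/2$.

Last, away from the same exponents, we find the boundary between pairs of curvatures that can and cannot be told apart. This covers the test of $K=0$ against $K>0$, which Li, Xu and Zhu carry out by bootstrap.

The closest work on growing dimension is that of Mao, Wu and Xu (2026). For uniform points on a sphere and a fixed smooth kernel, they prove that $n^{3/4}$ is the critical dimension for distinguishing the graph from an Erdős–Rényi graph, and that $n^{1/2}$ is critical for estimating the positions. Huang and Li (2026) and Luo (2026) study the detection problem for further kernels. Our first step, at $3/4$, corresponds to this detection threshold. Each later step requires comparing two geometric graphs that are both far from Erdős–Rényi. Deng (2026) calibrates hyperbolic curvature in high dimension, but from observed latent coordinates. We know of no earlier minimax result for the curvature of a network of growing dimension.

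Several of our tools have earlier sources:

- Lower bounds by moment matching follow Lepski et al. (1999) and Cai and Low (2011).
- Fourier analysis of latent hypercube graphs appears in Bangachev and Bresler (2023), and expansions over even graphs are classical for spin systems (Aizenman et al., 1987). We combine these with a Lindeberg-type replacement of a few latent coordinates at a time.
- Cycle statistics are used by Bubeck et al. (2016) to detect geometry and by Kong and Valiant (2017) to estimate spectral moments. Chételat and Wells (2019) found a different infinite sequence of phase transitions, for Wishart matrices.

Section 2 describes the model, Section 3 the estimator, and Section 4 the main results. Section 5 discusses limitations. The proofs are in the Supplementary Materials, which follow the references.

## 2 The Hyperbolic Network Model in Growing Dimension

### 2.1 Preliminaries on Hyperbolic Geometry

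For $K\ge0$, define

$$
\operatorname{sn}_K(x)=\frac{\sinh(\sqrt Kx)}{\sqrt K},\qquad \operatorname{md}_K(x)=\frac{\cosh(\sqrt Kx)-1}{K},
$$

$$
g_K(x)=\frac{\log\cosh(\sqrt Kx)}{K},\qquad \beta(K,x)=\frac{\tanh(\sqrt Kx/2)}{\sqrt K}.
$$

In the Euclidean case $K=0$, these are $x$, $x^2/2$, $x^2/2$ and $x/2$.

We describe a point of the $d$-dimensional space of curvature $-K$ by its distance $r$ from the origin and its direction $u$, a unit vector in $\mathbb R^d$. By the law of cosines, the distance $D=D_K(r,r',t)$ between $(r,u)$ and $(r',u')$, where $t=u^Tu'$, satisfies

$$
\operatorname{md}_K(D)=\operatorname{md}_K(r)+\operatorname{md}_K(r')+K\operatorname{md}_K(r)\operatorname{md}_K(r')-t\operatorname{sn}_K(r)\operatorname{sn}_K(r').
$$

Hence $D$ is jointly smooth in $K\ge0$, $r,r'>0$ and $|t|<1$. Substitution and differentiation give the following identities.

**Property 2.1.**

(a) $g_K(D_K(r,r',0))=g_K(r)+g_K(r')$, and $g_K'(x)=\beta(K,2x)$.

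(b) If $\theta=D_K(r,r,0)$, then $\partial_tD_K(r,r,0)=-\beta(K,\theta)$.

(c) $\displaystyle\log\frac{\beta(K',x)}{\beta(K,x)}=\int_0^x\Big(\frac1{\operatorname{sn}_{K'}(y)}-\frac1{\operatorname{sn}_K(y)}\Big)dy.$

The power series of $\operatorname{sn}_K$ gives $\partial_K\operatorname{sn}_K(y)\ge y^3/6$. So for $K'<K$ in a bounded range, the integrand in (c) is at least $c(K-K')$ on compact subsets of $(0,\infty)$. In particular the ratio in (c) increases with $x$, and for fixed $x$ its logarithm is of exact order $K-K'$.

### 2.2 Model Setup

Node $i$ has a fixed unknown position $z_i=(r_i,u_i)$, and $Z=(z_1,\dots,z_n)$. Independently for $i<j$,

$$
A_{ij}\sim\operatorname{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(\Theta_{ij}),\qquad \Theta_{ij}=D_K(r_i,r_j,u_i^Tu_j).
$$

The matrices $A$ and $P$ are symmetric with zero diagonal. The link $\sigma$ and the dimension $d=d_n$ are known, and throughout

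$$
d/\log n\to\infty,\qquad \log d/\log n\to\alpha\in[0,1).
$$

Fix constants $0\le K_-<K_+$, $0<C_2<C_3$ and $B>1$. Also fix a positive sequence $\mu_n\to0$ with $d\mu_n^2/\log n\to\infty$. We write $\|\cdot\|$ for the operator norm and make three assumptions.

**I.** $K\in[K_-,K_+]$, and $C_2\le\Theta_{ij}\le C_3$ for all $i\ne j$.

**II.** The link $\sigma:[0,\infty)\to[0,1]$ is infinitely differentiable on $(0,\infty)$, with $\sigma'<0$ there.

**III.** All radii lie in $[C_2/2,C_3]$, and the directions are *incoherent*:

$$
\Big\|\frac dn\sum_{i=1}^nu_iu_i^T\Big\|\le B,\qquad \max_{i\ne j}|u_i^Tu_j|\le\mu_n .
$$

Let $\Xi_n$ be the set of pairs $(K,Z)$ satisfying I and III.

Assumption I is the parameter space of Li, Xu and Zhu, with the Euclidean case also allowed. Assumption II covers their link $2/(1+e^x)$. Assumption III replaces their condition on the limit of $Z^TZ/n$. Independent uniform directions are incoherent with probability tending to one, for any $B>1$. Our lower bounds remain valid if III is dropped, since that only enlarges the class.

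### 2.3 Identifiability

We first explain the mechanism informally. Suppose that all radii are equal, and let $G=(u_i^Tu_j)$. By Property 2.1(b),

$$
P_{ij}\approx\sigma(\theta)+\gamma(K,\theta)G_{ij},\qquad \gamma(K,\theta):=|\sigma'(\theta)|\,\beta(K,\theta).
$$

The edge density determines $\theta$. Since $G_{ii}=1$, the trace of $\gamma G$ would then determine $K$. But the diagonal is unobserved, so the trace has to be extrapolated from the higher spectral moments of $\gamma G$.

For $q\ge3$, cycles of length $q$ reveal the $q$th moment when $\alpha<\alpha_q$, where

$$
\alpha_q=\frac{q}{2q-2};\qquad \alpha_2=1,\quad\alpha_3=\tfrac34,\quad\alpha_4=\tfrac23,\quad\alpha_5=\tfrac58,\ \dots
$$

When $\alpha>1/2$, only finitely many moments are visible.

The following definitions measure the remaining ambiguity. Let $\mathcal N$ be the set of probability measures on $[0,B]$ with mean one. For $m\ge2$, let $\rho_m$ be the supremum of all $\rho\ge1$ for which some $\nu,\tilde\nu\in\mathcal N$ satisfy

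$$
\int x^q\,d\nu=\rho^q\int x^q\,d\tilde\nu,\qquad 3\le q\le m. \tag{1}
$$

Put $\Phi(K',K)=\beta(K',C_2)/\beta(K,C_2)$ and

$$
R_m=\tfrac12\max\big\{K-K':\ K_-\le K'\le K\le K_+,\ \ \Phi(K',K)\le\rho_m\big\}.
$$

**Proposition 2.2.** *We have $\rho_2=\infty$ and $\rho_3=B^{2/3}$. The sequence $\rho_m$ is strictly decreasing, and for $m\ge3$,*

$$
(1-1/B)\,m^{-2}\le\rho_m-1\le 8B^2m^{-2}.
$$

## 3 Estimation Procedure

The estimator uses two sources of information. If the radii vary, Property 2.1(a) identifies the curvature as the only value for which $g_K$ makes the distances approximately additive. If they do not vary, we use spectral moments. Both steps start from singular value thresholding (Chatterjee, 2015), applied at a level that retains only the effect of the radii.

Let $J=[C_2/2,2C_3]$, $\Pi=I_n-\mathbf 1\mathbf 1^T/n$ and $\omega_q=nd^{1/q-1}$. The symbol $\circ$ denotes the entrywise product, and $\sigma$, $\sigma^{-1}$ and $g_K$ act on matrices entrywise. The constants $C_\tau$ and $C_*$ are chosen sufficiently large in terms of $m$, $\sigma$ and the fixed constants of Section 2.2.

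**Algorithm 1** (order $m\ge3$).

1. Give each pair $\{i,j\}$ an independent uniform label in $\{0,\dots,m\}$. Let $\Omega^{(k)}_{ij}=m+1$ if the label is $k$, and let all other entries of $\Omega^{(k)}$ be zero.
2. Delete the singular values of $\Omega^{(0)}\circ A$ that are at most $\tau=C_\tau(\sqrt n+n/d)$. Clip the resulting entries to $\sigma(J)$ to obtain $\hat M$.
3. Put $\hat\Theta=\sigma^{-1}(\hat M)$. Let $\hat\theta$ and $\hat v$ be the mean and standard deviation of its $n^2$ entries, and let $\hat\Delta(K')=n^{-1}\|\Pi\, g_{K'}(\hat\Theta)\,\Pi\|_F$.
4. With $Y^{(k)}=\Omega^{(k)}\circ(A-\hat M)$, compute $T_q=\omega_q^{-q}\operatorname{Tr}(Y^{(1)}\cdots Y^{(q)})$ for $3\le q\le m$.
5. Let $\hat{\mathcal K}$ be the set of $K'\in[K_-,K_+]$ such that
$$
\hat\Delta(K')+\Big(\min_{\nu\in\mathcal N}\max_{3\le q\le m}\Big|T_q-\gamma(K',\hat\theta)^q\!\int x^q d\nu\Big|-C_*\hat v\Big)_+\le\epsilon_n:=\frac1{\log(1/\mu_n)}.
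$$
6. Return $\hat K=(\min\hat{\mathcal K}+\max\hat{\mathcal K})/2$, or $K_-$ if the set is empty.

The procedure does not estimate the directions $u_i$.

## 4 Theoretical Analysis

All results in this section are in the setting of Section 2.2. Estimators and tests may be randomized.

### 4.1 Indistinguishable Curvatures

**Theorem 4.1 (Lower bound).** *Let $m\ge2$ and $\alpha>\alpha_{m+1}$. Suppose that $K_-\le K'<K\le K_+$ and $\Phi(K',K)<\rho_m$. For large $n$ there are random configurations $Z$ and $Z'$, with $(K,Z)\in\Xi_n$ and $(K',Z')\in\Xi_n$ almost surely, such that the total variation distance between the two resulting laws of $A$ tends to zero.*

*Remark 4.1.* The obstruction does not come from unused dimensions. For every $\eta>0$ and $\alpha>1/2$, some two distinct curvatures remain indistinguishable even if all $d$ eigenvalues of $(d/n)\sum_iu_iu_i^T$ must lie in $[1-\eta,1+\eta]$. This is proved at the end of Section B.

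### 4.2 Consistency and the Exact Minimax Risk

**Theorem 4.2 (Upper bound).** *Let $m\ge3$ and $\alpha<\alpha_m$. Uniformly over $\Xi_n$, with probability tending to one, the set $\hat{\mathcal K}$ in Algorithm 1 contains $K$ and satisfies*

$$
\Phi(\min\hat{\mathcal K},\max\hat{\mathcal K})\le\rho_m+o(1).
$$

The two bounds match. Write

$$
\mathcal R_n=\inf_{\hat K}\sup_{(K,Z)\in\Xi_n}\mathbb E|\hat K-K|.
$$

**Theorem 4.3 (The staircase).**

(a) *$\mathcal R_n\to0$ if and only if $\alpha\le1/2$.*

(b) *If $\alpha_{m+1}<\alpha<\alpha_m$ for some $m\ge2$, then $\mathcal R_n\to R_m$. If $\alpha=\alpha_m$ for some $m\ge3$, all limit points of $\mathcal R_n$ lie in $[R_m,R_{m-1}]$.*

(c) *$R_2=(K_+-K_-)/2$ and $R_m\asymp m^{-2}$. Moreover, $R_{m+1}<R_m$ whenever $R_{m+1}<R_2$.*

(d) *Let $\alpha_{m+1}<\alpha<\alpha_m$, and consider testing curvature $-K'$ against $-K$ within $\Xi_n$, for fixed $K'<K$ in $[K_-,K_+]$. The smallest possible sum of the two worst-case error probabilities tends to $0$ if $\Phi(K',K)>\rho_m$, and to $1$ if $\Phi(K',K)<\rho_m$.*

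Since $\alpha_m-1/2=1/(2m-2)$, the limiting risk is of order $(\alpha-1/2)^2$ for $\alpha>1/2$. It does not depend on the link function.

| Exponent $\alpha$ | Visible moments | Unresolved ratio $\Phi$ | Limiting risk |
|---|---|---|---|
| $(3/4,\,1)$ | none | $\infty$ | $(K_+-K_-)/2$ |
| $(2/3,\,3/4)$ | $3$ | $B^{2/3}$ | $R_3$ |
| $(5/8,\,2/3)$ | $3,4$ | $\rho_4$ | $R_4$ |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |
| $[0,\,1/2]$ | every fixed order $q\ge3$ | $1$ | $0$ |

*Remark 4.2.* Take $K_-=0$, and put $x=\sqrt K\,C_2/2$. For $2/3<\alpha<3/4$, part (d) says that Euclidean geometry can be consistently distinguished from curvature $-K$ if $x/\tanh x>B^{2/3}$. Under the reverse strict inequality, no test beats a coin toss in the worst case.

*Remark 4.3.* The limit is caused by sampling noise. If $P$ itself were observed, $K$ could be recovered up to $o(1)$ over $\Xi_n$ for every $\alpha<1$; see the end of Section C.

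*Remark 4.4.* Part (a) gives consistency for dimensions such as $d=\sqrt n\,(\log n)^{10}$. There, for uniform directions and a fixed smooth kernel, the inner products $u_i^Tu_j$ cannot be estimated nontrivially (Mao, Wu and Xu, 2026, Theorem 5). Curvature therefore remains learnable slightly beyond the point where the directions are lost.

## 5 Discussion

The bound of Li, Xu and Zhu for the latent distances is informative for all $d=o(n)$. No uniform consistency theorem for the curvature can hold on their parameter space once $d=n^{\alpha+o(1)}$ with $1/2<\alpha<1$, whatever the estimator. For incoherent positions the exponent $1/2$ is attained, and beyond it information about the curvature is lost one cycle length at a time.

Several questions remain open. We do not determine the risk at the critical exponents, or its rate of decay for $\alpha\le1/2$. Our upper bound uses incoherence and does not cover fixed dimension. We also do not know whether maximum likelihood attains the limit. Finally, the results are asymptotic and concern dense networks, and sparse networks would need a separate analysis.

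# Supplementary Materials

Positive constants $c,C$ may change from line to line. They never depend on $n$, $d$ or $(K,Z)\in\Xi_n$.

## A The Moment Problem

Given a solution of (1), put $\pi=\nu$ and let $\tilde\pi$ be the image of $\tilde\nu$ under $x\mapsto\rho x$. These measures are supported on $[0,B]$ and $[0,\rho B]$, have means $1$ and $\rho$, and share their moments of orders $3,\dots,m$. Conversely, any such pair gives a solution of (1).

### A.1 Proof of Proposition 2.2

For $m=2$ there is no constraint. For $m\ge3$, the bounds $\int x^3d\nu\le B^2$ and $\int x^3d\tilde\nu\ge1$ give $\rho\le B^{2/3}$. The supremum is therefore attained, by weak compactness of $\mathcal N$. For $m=3$, equality holds with $\nu=(1-1/B)\delta_0+\delta_B/B$ and $\tilde\nu=\delta_1$.

*Upper bound.* Let $k=\lceil m/2\rceil$. Let $F$ be the polynomial of degree $k-1$ defined by

$$
F(\sin^2\phi)=\frac{\sin^2(k\phi)}{k^2\sin^2\phi}.
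$$

Then $F(0)=1$, and $0\le F\le1$ and $xF(x)\le k^{-2}$ on $[0,1]$. So $\psi(x)=x(1-F(x))^2$ lies in the span of $x^3,\dots,x^m$, and $0\le x-\psi(x)\le2/k^2$ on $[0,1]$. Rescaling to $[0,\rho B]$ and integrating against $\tilde\pi-\pi$ gives $\rho-1\le2\rho B/k^2\le8B^2/m^2$.

*Lower bound.* Markov's inequality states that $|p'(0)|\le2m^2\sup_{[0,1]}|p|$ for polynomials of degree at most $m$. By the Hahn–Banach and Riesz theorems, some signed measure $\zeta$ on $[0,1]$ of norm at most $2m^2$ satisfies $\int p\,d\zeta=p'(0)$ for these polynomials. Its positive and negative parts have a common mass $a\in(0,m^2]$.

The probability measures $(1-1/B)\zeta^\pm/a+\delta_1/B$ share their moments of orders $3,\dots,m$. Their means lie in $[1/B,1]$ and differ by $(1-1/B)/a$. Rescaling each to mean one gives a solution of (1) with $\rho\ge1+(1-1/B)m^{-2}$.

*Strict decrease.* Let $m\ge3$, and take $\pi,\tilde\pi$ attaining $\rho=\rho_{m+1}>1$. Let $\mathcal C\subset\mathbb R^m$ be the convex set of vectors

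$$
\Big(\int x\,d\pi_1,\ \int x\,d\pi_2,\ \Big(\int x^q\,d(\pi_1-\pi_2)\Big)_{q=3}^m\Big),
$$

where $\pi_1$ and $\pi_2$ range over probability measures on $[0,B]$ and $[0,\rho B]$. It suffices to show that $(1,\rho,0,\dots,0)$ is interior to $\mathcal C$. Increasing the second coordinate then gives $\rho_m>\rho$.

Otherwise a supporting hyperplane gives $(a,\tilde a,\psi)\ne0$, with $\psi\in\operatorname{span}(x^3,\dots,x^m)$, such that $\pi$ is supported on the minimizers of $ax+\psi$ and $\tilde\pi$ on those of $\tilde ax-\psi$, over their respective intervals. If $\psi=0$, one of the measures is a point mass at an endpoint, which contradicts its mean. So $\psi\ne0$.

By Descartes' rule of signs, a nonzero combination of $m$ monomials, one of which is the constant, has at most $m-1$ zeros in $[0,\infty)$. Here positive zeros count with multiplicity and the origin counts once. Apply this to $ax+\psi$ minus its minimum, whose interior zeros are at least double. We obtain

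$$
2\,\#(\operatorname{supp}\pi\setminus\{0\})+\mathbf 1\{0\in\operatorname{supp}\pi\}\le m,
$$

and likewise for $\tilde\pi$. Thus $\pi-\tilde\pi$ is supported on at most $m$ points.

This signed measure annihilates $1,x^3,\dots,x^{m+1}$. By the same zero count, the evaluation matrix of these $m$ functions at any $m$ distinct nonnegative points is invertible. Hence $\pi=\tilde\pi$, contradicting $\rho>1$. ∎

### A.2 Exact Matching in Bounded Blocks

**Lemma A.1.** *Let $m\ge2$ and $1\le\rho<\rho_m$. There are $B'<B$ and $b$ with the following property. For every large $d$, there exist $x,\tilde x\in[0,B']^d$, each with average one, and a partition of $[d]$ into blocks of size at most $b$, such that every block $I$ satisfies*

$$
\sum_{l\in I}x_l^q=\rho^q\sum_{l\in I}\tilde x_l^q,\qquad 3\le q\le m.
$$

*Proof.* For $m=2$, take all entries equal to one. For $m\ge3$, take $\pi,\tilde\pi$ attaining $\rho_m$. Mix each of them, with the same weight $t$, with the uniform distribution on $m$ fixed distinct points of $(\rho_m,B)$.

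The moments of orders $3,\dots,m$ stay equal, and both means strictly increase. Their ratio moves continuously from $\rho_m$ to $1$, so it equals $\rho$ for some $t\in(0,1]$. Rescaling to mean one gives a solution $\nu,\tilde\nu$ of (1), supported in a compact subset of $[0,B)$. Each measure has at least $m$ atoms at positive points.

Let $y_1,\dots,y_m$ be such atoms of $\nu$, each of mass greater than $a>0$. For a large integer $k$, put $\lfloor ak\rfloor$ points at each $y_i$. Put the remaining $k-m\lfloor ak\rfloor$ points at equally spaced quantiles of the normalized measure $\nu-a\sum_i\delta_{y_i}$. The empirical moments converge to those of $\nu$ as $k\to\infty$.

The map $(y_i)\mapsto(\sum_iy_i^q)_{q=1}^m$ has an invertible Vandermonde Jacobian. Moving the $m$ groups by $o(1)$ therefore makes the first $m$ empirical moments exactly those of $\nu$. Do the same for $\tilde\nu$.

This gives a valid block of every size $k\ge k_0$. Every $d\ge k_0$ is a sum of integers in $[k_0,2k_0)$, so concatenating blocks completes the proof. ∎

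## B Proof of the Lower Bound

### B.1 A Comparison Lemma

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and uniform on $\{\pm1\}^d$. For a pair $e=\{i,j\}$, put $y^e=\varepsilon_i\circ\varepsilon_j$. Given $h:\{\pm1\}^d\to\mathbb R$, let $Q_h$ be the law of the graph whose edges are conditionally independent with probabilities $h(y^e)$, clipped to $[0,1]$. Write

$$
\ell_x(y)=\frac1d\sum_lx_ly_l,\qquad \lambda=\frac{\sqrt n}{d}.
$$

**Lemma B.1.** *Fix $m\ge2$ and positive constants $b,L,c_0,\gamma,\tilde\gamma$. Let $f,\tilde f:[-1,1]\to[c_0,1-c_0]$ have their first four derivatives bounded by $L$, and let $x,\tilde x\in[0,B]^d$ have average one. Put $h(y)=f(\ell_x(y))$ and $\tilde h(y)=\tilde f(\ell_{\tilde x}(y))$. Suppose that:*

1. *$h$ and $\tilde h$ have the same mean;*
2. *$|f'(0)-\gamma|\le L/d$ and $|\tilde f'(0)-\tilde\gamma|\le L/d$;*
3. *$[d]$ has a partition into blocks $I$ of size at most $b$ with $\sum_{l\in I}(\gamma x_l)^q=\sum_{l\in I}(\tilde\gamma\tilde x_l)^q$ for $3\le q\le m$.*

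*Then, whenever $\lambda$ is sufficiently small,*

$$
\operatorname{TV}(Q_h,Q_{\tilde h})\le C(\lambda^2+d\lambda^{m+1}).
$$

*Proof.* We reduce each kernel to its linear part and then compare the linear parts. Write $h=\sum_Sh_Sy_S$, where $y_S=\prod_{l\in S}y_l$.

**Step 1: truncation at degree three.** The coefficient $h_S$ is the mean of an $|S|$-fold discrete derivative. Hence $|h_S|\le L(B/d)^{|S|}$ for $1\le|S|\le3$.

With $\ell_{-l}=\ell_x-x_ly_l/d$, we also have

$$
h_{\{l\}}=\frac12\int_{-x_l/d}^{x_l/d}\mathbb Ef'(\ell_{-l}+t)\,dt=\frac{\gamma x_l}{d}+O(d^{-2}), \tag{2}
$$

because $\ell_{-l}$ has mean zero and variance $O(1/d)$.

The truncation $h^{\le3}=\sum_{|S|\le3}h_Sy_S$ is the best $L^2$ approximation of degree three. Comparison with the cubic Taylor polynomial of $f$, followed by Khintchine's inequality, gives

$$
\mathbb E(h-h^{\le3})^2\le C\,\mathbb E\ell_x^8\le Cd^{-4}.
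$$

Given the $\varepsilon_i$, the Kullback–Leibler divergence of the truncated model from the original one is at most $C\sum_e(h-h^{\le3})(y^e)^2$. Pinsker's and Jensen's inequalities yield

$$
\operatorname{TV}(Q_h,Q_{h^{\le3}})\le Cn/d^2=C\lambda^2.
$$

**Step 2: even graphs.** Call a set $H$ of pairs *even* if every vertex has even degree in it. For each coordinate $l$,

$$
\mathbb E\prod_{e\in H}y^e_l=\mathbf 1\{H\text{ is even}\}.
$$

An even set is an edge-disjoint union of cycles. There are at most $n^q$ cycles of length $q$, and at most $n^{q-2}$ of them contain a given pair $e$. For $0\le z\le1/(2n)$ it follows that

$$
\sum_{H\text{ even}}z^{|H|}\le\exp\Big(\sum_{q\ge3}(nz)^q\Big)\le2.
$$

Consequently,

$$
\sum_{H\text{ even},\ |H|\ge q}z^{|H|}\le2(2nz)^q,\qquad \sum_{H\text{ even},\ H\ni e}z^{|H|}\le4nz^3. \tag{3}
$$

The first bound compares $z$ with $1/(2n)$. The second splits off a cycle through $e$.

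**Step 3: conditioning on all but a few coordinates.** Call a kernel $k=\sum_{|S|\le3}k_Sy_S$ *regular* if $k_\emptyset\in[c_0,1-c_0]$ and $|k_S|\le LB^3d^{-|S|}$ for $S\ne\emptyset$. All kernels used below are regular.

Let $I\subset[d]$ have size at most $\max(b,3)$. Let $k,\tilde k$ be regular kernels whose coefficients agree for all $S$ disjoint from $I$. Condition on the coordinates outside $I$ of all nodes. Then

$$
k(y^e)=p_e+\sum_{\emptyset\ne T\subseteq I}a_{e,T}\,y^e_T,\qquad a_{e,T}=\sum_{S\cap I=T}k_Sy^e_{S\setminus T},\qquad |a_{e,T}|\le Cd^{-|T|}.
$$

The kernel $\tilde k$ has the same form, with the same $p_e$.

The variable $p_e$ has mean $k_\emptyset$ and changes by $O(1/d)$ when one coordinate of $y^e$ is flipped. By McDiarmid's inequality, all $p_e$ lie in $[c_0/2,1-c_0/2]$ except with probability $n^2e^{-cd}$. On this good event there is no clipping, because small $\lambda$ forces $d$ to be large.

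Relative to the product of the $\operatorname{Bernoulli}(p_e)$ laws, the conditional law of the graph has density

$$
\sum_Hc_H\prod_{e\in H}\frac{A_e-p_e}{p_e(1-p_e)},\qquad c_H=\mathbb E_I\prod_{e\in H}\big(k(y^e)-p_e\big),
$$

where $\mathbb E_I$ averages over the coordinates in $I$. The products are orthogonal under the reference law. So on the good event, the conditional laws for $k$ and $\tilde k$ satisfy

$$
\operatorname{TV}^2\le\sum_HC^{|H|}(c_H-\tilde c_H)^2. \tag{4}
$$

By convexity, a uniform bound on the conditional distance bounds $\operatorname{TV}(Q_k,Q_{\tilde k})$ up to the error $n^2e^{-cd}$. We use this $O(d^3)$ times. Since $n\le d^2$, these errors total $O(\lambda^2)$, and we omit them below.

**Step 4: removing degrees two and three.** Let $|S|\in\{2,3\}$, and obtain $\tilde k$ from $k$ by setting $k_S=0$. Apply Step 3 with $I=S$.

Expand $c_H$ by assigning a nonempty label $T_e\subseteq S$ to each $e\in H$, and put $H_l=\{e:l\in T_e\}$. A labeling contributes only if every $H_l$ is even. Its contribution is then at most $C^{|H|}d^{-\sum_l|H_l|}$ in absolute value. The contributions to $c_H$ and $\tilde c_H$ agree unless some $T_e=S$, that is, unless all the $H_l$ share a pair.

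There are at most $7^{|H|}$ labelings of $H$. The tuple $(H_l)_{l\in S}$ determines both $H$ and the labeling, and $|H|\le\sum_l|H_l|$. By Cauchy–Schwarz and (3), the right side of (4) is at most

$$
4\sum_e\Big(\sum_{H\text{ even},\ H\ni e}(C/d^2)^{|H|}\Big)^{|S|}\le Cn^2\,(n/d^6)^{|S|}.
$$

Deleting one coefficient thus costs $O(n^2d^{-6})$ in total variation if $|S|=2$, and $O(n^{5/2}d^{-9})$ if $|S|=3$. Deleting all of them in turn costs

$$
O(n^2d^{-4}+n^{5/2}d^{-6})=O(\lambda^4).
$$

**Step 5: comparing the linear kernels.** After applying Steps 1 and 4 to both $h$ and $\tilde h$, we are left with $p+\sum_la_ly_l$ and $p+\sum_l\tilde a_ly_l$. The constant terms agree by condition 1. Replace $a_l$ by $\tilde a_l$ one block $I$ at a time.

For such a replacement,

$$
c_H=\sum_{(H_l)}\prod_{l\in I}a_l^{|H_l|},
$$

where the sum is over partitions $(H_l)_{l\in I}$ of $H$ into possibly empty even sets. So $c_H=0$ unless $H$ is even, and always $|c_H|\le(C/d)^{|H|}$.

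Moreover, $c_H$ is a symmetric homogeneous polynomial of degree $|H|$ in $(a_l)_{l\in I}$. No exponent equals one or two, since a nonempty even set has at least three edges. By inclusion–exclusion over coinciding indices, $c_H$ is a polynomial in the power sums $\sum_{l\in I}a_l^q$ with $3\le q\le|H|$.

For $|H|\le m$, condition 3 shows that this polynomial takes the same value at $(\gamma x_l/d)$ and $(\tilde\gamma\tilde x_l/d)$. Then (2) gives $|c_H-\tilde c_H|\le Cd^{-|H|-1}$. Split (4) into $3\le|H|\le m$ and $|H|>m$, and apply (3) to obtain

$$
\operatorname{TV}^2\le C(d^{-2}\lambda^6+\lambda^{2m+2}).
$$

There are at most $d$ blocks, so the total cost is $C(\lambda^3+d\lambda^{m+1})$. ∎

### B.2 Proof of Theorem 4.1

Choose $\theta\in(C_2,C_3)$ so close to $C_2$ that $\rho=\beta(K',\theta)/\beta(K,\theta)<\rho_m$. Take $x,\tilde x$ from Lemma A.1. Put $\gamma=\gamma(K,\theta)$ and $\tilde\gamma=\gamma(K',\theta)=\rho\gamma$. Then condition 3 of Lemma B.1 holds.

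For curvature $-K$, give every node a common radius $r$ and the direction

$$
u_i=\big(\sqrt{x_l/d}\;\varepsilon_{il}\big)_{l\le d}.
$$

These are unit vectors, and $u_i^Tu_j=\ell_x(y^e)$ for $e=\{i,j\}$.

To choose $r$, fix a smooth $\chi:[-1,1]\to[-1/2,1/2]$ with $\chi(t)=t$ for $|t|\le1/4$. Put $f_r(t)=\sigma(D_K(r,r,\chi(t)))$. Let $r_0$ solve $2g_K(r_0)=g_K(\theta)$. Since $g_K$ is increasing and convex with $g_K(0)=0$, we have $r_0\in[\theta/2,\theta]\subset(C_2/2,C_3)$.

The map $r\mapsto f_r(0)$ equals $\sigma(\theta)$ at $r_0$ and has nonzero derivative there. Uniformly near $r_0$, we have $\mathbb Ef_r(\ell_x)=f_r(0)+O(1/d)$. The intermediate value theorem gives $r=r_0+O(1/d)$ with $\mathbb Ef_r(\ell_x)=\sigma(\theta)$ exactly. By Property 2.1(b), $f_r'(0)=\gamma+O(1/d)$.

Make the same construction for $K'$ with $\tilde x$. All conditions of Lemma B.1 now hold, so the two graph laws are within total variation distance

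$$
C\Big(\frac{n}{d^2}+\frac{n^{(m+1)/2}}{d^m}\Big).
$$

This tends to zero because $\alpha>\alpha_{m+1}=(m+1)/(2m)$.

It remains to check membership in $\Xi_n$. Hoeffding's inequality gives

$$
\mathbb P\Big(\max_{i\ne j}|u_i^Tu_j|>\mu_n\Big)\le n^2e^{-d\mu_n^2/(2B)}\to0.
$$

Outside this event $\chi$ has no effect, and $\Theta_{ij}=\theta+o(1)$ uniformly in $i\ne j$.

Since $d=o(n)$, we also have $\|n^{-1}\sum_i\varepsilon_i\varepsilon_i^T-I_d\|\to0$ in probability (Vershynin, 2018, Theorem 4.6.1). As $x_l\le B'<B$, the spectral condition in III holds with probability tending to one. The same statements hold for $K'$. Conditioning each configuration on membership in $\Xi_n$ therefore changes the law of $A$ by $o(1)$. ∎

*Proof of Remark 4.1.* Choose $m\ge3$ with $\alpha>\alpha_{m+1}$, and choose $m+1$ distinct points sufficiently close to $1$. By Vandermonde invertibility, they carry a signed measure $\zeta$ with $\int x^qd\zeta=\mathbf 1\{q=1\}$ for $0\le q\le m$.

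Add and subtract a small multiple of $\zeta$ from the uniform distribution on these points, and rescale both measures to mean one. This gives a solution of (1) supported in $(1-\eta,\min(1+\eta,B))$, with $m+1$ atoms in each measure and with $\rho>1$ as close to $1$ as we wish. For a fixed $\theta\in(C_2,C_3)$, choose $K'<K$ in $[K_-,K_+]$ with $\beta(K',\theta)/\beta(K,\theta)=\rho$. The discretization in Lemma A.1 and the construction above now apply unchanged. ∎

## C Proof of the Upper Bound

We prove Theorem 4.2. "With high probability" means with probability tending to one uniformly over $\Xi_n$. The symbol $\delta_n$ denotes a quantity $C\mu_n^c$, whose constants may change between lines. Thus $\delta_n=o(\epsilon_n)$. Since eventually $\mu_n\ge d^{-1/2}$, and since $\alpha<1$, both $d^{-c}$ and $(d\log n)/n$ are bounded by such a quantity.

We use two standard bounds for a symmetric matrix $X$ with zero diagonal and independent, centered, uniformly bounded entries above the diagonal. With high probability:

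- $\|X\|\le C\sqrt n$ (Vershynin, 2018, Corollary 4.4.8);
- $\|X\|\le C(\sqrt{V\log n}+\log n)$ if the variances in each row sum to at most $V$ (Tropp, 2012, Theorem 1.4).

Let $\|\cdot\|_q$ denote the Schatten norm. For $q\ge3$ we have $\|X\|_q^q\le\|X\|^{q-2}\|X\|_F^2$, which can be written as

$$
\Big(\frac{\|X\|_q}{\omega_q}\Big)^q\le\Big(\frac{\|X\|}{n/d}\Big)^{q-2}\frac{\|X\|_F^2}{n^2/d}. \tag{5}
$$

**Step 1: decomposing $P$.** Assumption III gives

$$
\|G\|\le Bn/d,\qquad \max_i\sum_jG_{ij}^2\le Bn/d,\qquad \|G\|_F^2\le Bn^2/d.
$$

The empirical distribution $\nu_Z$ of the $d$ eigenvalues of $(d/n)\sum_iu_iu_i^T$ belongs to $\mathcal N$, and $\operatorname{Tr}G^q=\omega_q^q\int x^qd\nu_Z$.

Let $w(r,r')=\partial_t\sigma(D_K(r,r',t))|_{t=0}$. For all $i,j$, including $i=j$, define

$$
\bar\Theta_{ij}=D_K(r_i,r_j,0)\in J,\qquad M_{ij}=\sigma(\bar\Theta_{ij}),\qquad \Gamma_{ij}=w(r_i,r_j)G_{ij},
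$$

and put $E=P-M-\Gamma$.

Taylor's theorem gives $|E_{ij}|\le CG_{ij}^2$ off the diagonal. The same bound holds on the diagonal because $G_{ii}=1$. Any symmetric $X$ with $|X_{ij}|\le CG_{ij}^2$ satisfies

$$
\|X\|\le Cn/d,\qquad \|X\|_F^2\le C(n+\mu_n^2n^2/d),\qquad \|X\|_q\le\delta_n\omega_q. \tag{6}
$$

The first bound follows from the row sums and the last from (5).

Extend $w$ and $\sigma(D_K(\cdot,\cdot,0))$ from $[C_2/2,C_3]^2$ to smooth periodic functions, using a fixed cutoff. Their Fourier coefficients decay faster than every power, uniformly in $K$.

The series for $w$ writes $\Gamma$ as an absolutely summable combination of matrices $UGU'$, with $U,U'$ diagonal and unitary. Hence

$$
\|\Gamma\|\le Cn/d,\qquad\text{while clearly}\qquad \|\Gamma\|_F^2\le Cn^2/d. \tag{7}
$$

Truncating the other series at frequency $k$ gives a matrix of rank at most $2k+1$ within Frobenius distance $C_ank^{-a}$ of $M$, for every fixed $a>0$.

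**Step 2: estimating $M$.** We use the standard analysis of thresholding, as in Xu (2018). The matrix $\Omega^{(0)}\circ A-P$ has independent bounded centered entries. Together with (6) and (7), this gives $\|\Omega^{(0)}\circ A-M\|\le\tau/2$ with high probability.

Let $\tilde M$ be the thresholded matrix before clipping, and let $t$ be its rank. Weyl's inequality shows that the singular values of $M$ satisfy $s_i>\tau/2$ for $i\le t$ and $s_i\le3\tau/2$ for $i>t$. The difference between $\tilde M$ and the best rank-$t$ approximation of $M$ has rank at most $2t$ and norm at most $3\tau$. Clipping cannot increase the error, so

$$
\|\hat M-M\|_F^2\le36t\tau^2+2\sum_{i>t}s_i^2\le C\sum_i\min(s_i,\tau)^2\le C_a(k\tau^2+n^2k^{-2a}).
$$

Taking $k=\lceil d^{1/a}\rceil$ gives $\|\hat M-M\|_F\le C_a\tau d^{1/(2a)}$.

Because $\alpha<\alpha_m$,

$$
\tau/\omega_m\le C\big(d^{1-1/m}/\sqrt n+d^{-1/m}\big)\le Cd^{-c}.
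$$

Choose $a$ large. Since $\omega_q\ge\omega_m$ for $q\le m$, with high probability

$$
\sqrt n+\|\hat M-M\|_F\le\delta_n\omega_q,\qquad 3\le q\le m. \tag{8}
$$

Define $\theta$, $v$ and $\Delta$ from $\bar\Theta$ exactly as $\hat\theta$, $\hat v$ and $\hat\Delta$ are defined from $\hat\Theta$. As $\omega_q\le n$, (8) and Lipschitz continuity give

$$
|\hat\theta-\theta|+|\hat v-v|+\sup_{K'}|\hat\Delta(K')-\Delta(K')|\le\delta_n. \tag{9}
$$

Also $|\bar\Theta_{ij}-\Theta_{ij}|\le C\mu_n$ for $i\ne j$, so $\hat\theta\ge C_2-\delta_n$.

**Step 3: the cycle statistics.** Write $Y^{(k)}=W^{(k)}+N^{(k)}$, where $N^{(k)}=\Omega^{(k)}\circ(A-P)$. Then

$$
W^{(k)}-\Gamma=(\Omega^{(k)}\circ\Gamma-\Gamma)+\Omega^{(k)}\circ E+\Omega^{(k)}\circ(M-\hat M).
$$

The first term has a bounded diagonal and independent centered entries above it, with row variance sums $O(n/d)$. Its operator norm is therefore at most $\delta_nn/d$ with high probability, and its squared Frobenius norm is $O(n^2/d)$. Applying (5), (6) and (8) to the three terms gives $\|W^{(k)}-\Gamma\|_q\le\delta_n\omega_q$.

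By (5) and (7), $\|\Gamma\|_q\le C\omega_q$. Hölder's inequality for Schatten norms now yields

$$
\big|\operatorname{Tr}(W^{(1)}\cdots W^{(q)})-\operatorname{Tr}\Gamma^q\big|\le\delta_n\omega_q^q .
$$

Condition on the labels and on the edges with label $0$. The $W^{(k)}$ are then fixed. The matrices $N^{(1)},\dots,N^{(m)}$ are independent, each with independent bounded centered entries above the diagonal. Every other term in the expansion of $\operatorname{Tr}(Y^{(1)}\cdots Y^{(q)})$ has the form

$$
\operatorname{Tr}\big(N^{(k_1)}X_1\cdots N^{(k_t)}X_t\big),\qquad t\ge1.
$$

Here the $k_a$ are distinct, $X_a$ is a product of $j_a\ge0$ of the matrices $W^{(k)}$, and $\sum_a(j_a+1)=q$.

This is a multilinear form in the noise matrices, whose coefficient array has squared norm $\prod_a\|X_a\|_F^2$. Its conditional second moment is at most $C$ times that product. By (8),

$$
\|X_a\|_F\le\sqrt n\,(C\omega_q)^{j_a}\le\delta_n\omega_q^{j_a+1}.
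$$

Chebyshev's inequality therefore gives, with high probability,

$$
|T_q-\omega_q^{-q}\operatorname{Tr}\Gamma^q|\le\delta_n,\qquad 3\le q\le m. \tag{10}
$$

**Step 4: nearly equal radii.** Put $a_i=g_K(r_i)$, so that $g_K(\bar\Theta_{ij})=a_i+a_j$. Let $r_*$ solve $2g_K(r_*)=g_K(\theta)$, and put $a_*=g_K(r_*)$. Since $\theta$ is the mean entry of $\bar\Theta$, the radius $r_*$ lies between the smallest and largest $r_i$.

The function $g_K$ is uniformly bi-Lipschitz on $J$, so

$$
\frac1n\sum_i(r_i-r_*)^2\le\frac Cn\sum_i(a_i-a_*)^2\le\frac C{n^2}\sum_{i,j}(a_i+a_j-2a_*)^2\le Cv^2 .
$$

Property 2.1(b) gives $w(r_*,r_*)=\gamma(K,\theta)$. Hence

$$
\|\Gamma-\gamma(K,\theta)G\|_F^2\le C\sum_i(r_i-r_*)^2\sum_jG_{ij}^2\le Cv^2n^2/d.
$$

Telescope the difference of the $q$th powers. In each term, bound the difference and one other factor in Frobenius norm, and the rest in operator norm. This gives $|\operatorname{Tr}\Gamma^q-\gamma(K,\theta)^q\operatorname{Tr}G^q|\le Cv\,\omega_q^q$. Together with (9) and (10),

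$$
\Big|T_q-\gamma(K,\hat\theta)^q\int x^qd\nu_Z\Big|\le C_*\hat v+\delta_n,\qquad 3\le q\le m. \tag{11}
$$

**Step 5: unequal radii.** We claim that

$$
\Delta(K)=0,\qquad \Delta(K')\ge c\,|K-K'|\,v^2. \tag{12}
$$

The first statement holds because double centering annihilates the matrix $(a_i+a_j)$.

For the second, let $\phi(s)=g_{K'}(g_K^{-1}(s))$. By Property 2.1(a), $\phi'(g_K(x))=\beta(K',2x)/\beta(K,2x)$. By Property 2.1(c), $\phi''$ has constant sign on $g_K(J)$ and satisfies $|\phi''|\ge c|K-K'|$ there. The entries $X_{ij}=\phi(a_i+a_j)$ of $g_{K'}(\bar\Theta)$ therefore satisfy

$$
|X_{ij}-X_{i'j}-X_{ij'}+X_{i'j'}|\ge c\,|K-K'|\,|a_i-a_{i'}|\,|a_j-a_{j'}|.
$$

The mean square of the left side over $i,i',j,j'$ equals $4\Delta(K')^2$. The empirical variance of the $a_i$ is at least $cv^2$. This proves (12).

**Step 6: conclusion.** Work on the event where (9) and (11) hold. Since $\Delta(K)=0$ and $\delta_n=o(\epsilon_n)$, we have $K\in\hat{\mathcal K}$. The set is compact; let $K_1\le K_2$ be its extreme points.

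If $v\ge\epsilon_n^{1/3}$, then (9) and (12) give $|K_i-K|\le C\epsilon_n^{1/3}$ for $i=1,2$. Hence $\Phi(K_1,K_2)=1+o(1)$.

If $v<\epsilon_n^{1/3}$, the definition of $\hat{\mathcal K}$ supplies $\nu_1,\nu_2\in\mathcal N$ with

$$
\Big|\gamma(K_1,\hat\theta)^q\!\int x^qd\nu_1-\gamma(K_2,\hat\theta)^q\!\int x^qd\nu_2\Big|\le C\epsilon_n^{1/3},\qquad 3\le q\le m.
$$

The function $\gamma$ is bounded above and away from zero on $[K_-,K_+]\times J$, and $\mathcal N$ is weakly compact. So along any sequence of parameters and outcomes in this case, every limit point of $\beta(K_1,\hat\theta)/\beta(K_2,\hat\theta)$ is a value of $\rho$ for which (1) is solvable. This ratio is thus at most $\rho_m+o(1)$, uniformly.

Finally, the ratio increases with $\hat\theta$, and $\hat\theta\ge C_2-o(1)$. Hence $\Phi(K_1,K_2)\le\rho_m+o(1)$. ∎

*Proof of Remark 4.3.* Run Algorithm 1 with $P$ in place of $A$, every $\Omega^{(k)}$ equal to the all-ones matrix, and $\tau=C_\tau n/d$. The noise terms vanish. The condition $\alpha<\alpha_m$ was used only to control $\sqrt n/\omega_m$, which no longer appears. The conclusion of Theorem 4.2 therefore holds for every $m$ and every $\alpha<1$, and $\rho_m\to1$. ∎

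## D Proof of Theorem 4.3

*Upper bound on the risk.* Let $\alpha<\alpha_m$ with $m\ge3$. By Theorem 4.2 and compactness, with high probability $\hat{\mathcal K}$ contains $K$ and has diameter at most $2R_m+o(1)$. The loss is bounded, so $\limsup\mathcal R_n\le R_m$. For $m=2$, the constant estimator $(K_-+K_+)/2$ gives the same conclusion.

*Lower bound on the risk.* Let $\alpha>\alpha_{m+1}$, and let $Q,Q'$ be the two laws in Theorem 4.1. Every estimator satisfies

$$
\mathbb E_Q|\hat K-K|+\mathbb E_{Q'}|\hat K-K'|\ge(K-K')\big(1-\operatorname{TV}(Q,Q')\big).
$$

Thus $\liminf\mathcal R_n\ge(K-K')/2$ whenever $\Phi(K',K)<\rho_m$. Since $\Phi$ is continuous and strictly increasing in its second argument, such pairs approximate the maximizer in the definition of $R_m$. Hence $\liminf\mathcal R_n\ge R_m$. The two bounds prove (b).

*Part (c).* The value of $R_2$ follows from $\rho_2=\infty$. Section 2.1 gives $\log\Phi(K',K)\asymp K-K'$, and Proposition 2.2 gives $\log\rho_m\asymp m^{-2}$ for $m\ge3$. Hence $R_m\asymp m^{-2}$. If $R_{m+1}<R_2$, the maximizing interval for $R_{m+1}$ can be slightly enlarged within $[K_-,K_+]$. The enlarged interval is admissible for $R_m$, because $\rho_m>\rho_{m+1}$.

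*Part (a).* If $\alpha\le1/2$, then $\limsup\mathcal R_n\le R_m$ for every $m$, so $\mathcal R_n\to0$. If $\alpha>1/2$, then $\alpha>\alpha_{m+1}$ for some $m$, so $\liminf\mathcal R_n\ge R_m>0$.

*Part (d).* If $\Phi(K',K)<\rho_m$, the sum of the error probabilities is at least $1-\operatorname{TV}(Q,Q')\to1$. If $\Phi(K',K)>\rho_m$, then $m\ge3$. By Theorem 4.2, with high probability $\hat{\mathcal K}$ contains the true value and excludes the other one, which gives a consistent test. ∎
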